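# Perceptron Mistake Bounds for Combined Concepts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the cost of combining concepts that are individually easy to learn. Suppose each of $k$ concepts is close in $L_p$-norm to a linear predictor, and the learner must compete with a Boolean function $g$ of them. For $p<2$, the best ratio achievable in polynomial time is that of the Perceptron. It is $k$ for an intersection, $(k+1)/2$ for a majority, and infinite if $g$ is not a linear threshold function. For two concepts and $p\ge2$, it is $1$. In particular, efficient agnostic learnability to any fixed accuracy is not closed under the intersection of two concepts, even for the uniform distribution. The lower bounds are quasi-polynomial. They hold for all algorithms if noisy parities are hard, and unconditionally for statistical queries. They rest on a factorization of the parity of $n$ bits into two Boolean functions of $L_p$-approximate degree $n^{1-\Omega(1)}$.

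## 1 Introduction

Mohri and Rostamizadeh (2013) bound the number of mistakes of the Perceptron in two ways: by the $L_1$-norm of the losses of a reference predictor, and by their $L_2$-norm. They ask how the two bounds compare, and observe that neither dominates the other. We show that the two norms behave very differently once predictors are combined.

The question matters because $L_1$-approximation is the basis of agnostic learning. Concepts that are close in $L_1$ to low-degree polynomials can be learned to error $\mathrm{opt}+\epsilon$ (Kalai et al., 2008). Under product distributions, this essentially characterizes what statistical queries can do (Dachman-Soled et al., 2015). The usual way to obtain such approximations is through noise sensitivity, which also handles Boolean combinations (Klivans et al., 2004). One might therefore expect that the intersection of two agnostically learnable concepts is again agnostically learnable. We show that this is false, and we compute the exact loss.

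**Definition 1.** For $g\colon\{\pm1\}^k\to\{\pm1\}$, let $R(g)$ be the least $R$ for which some affine function $\ell$ satisfies
$$1\le g(a)\,\ell(a)\le 2R-1\qquad\text{for all }a\in\{\pm1\}^k .$$
Set $R(g)=\infty$ if there is none.

If $g$ depends on every argument, each of the $k$ linear coefficients of such an $\ell$ has magnitude at least one. This gives $R(g)=k$ for the intersection and $R(g)=(k+1)/2$ for the majority. For XOR, $R(g)=\infty$. Only constants and signed coordinates have $R(g)=1$.

We prove that $R(g)$ is the optimal ratio, both for mistake bounds (Theorems 2 and 5) and for agnostic learning (Theorem 6). The upper bounds are standard. The new results are the lower bounds and the factorization of parity behind them (Theorem 4).

Daniely (2016) and Tiegel (2023) proved that halfspaces are hard to learn agnostically. We follow Daniely in reducing from noisy parities through polynomial features. Here, however, each individual concept has to remain *easy* to learn agnostically. Ben-David et al. (2012) showed that the hinge loss is essentially optimal among convex surrogates, whereas our bounds concern all algorithms. The closest analytic work is that of Heilman and Ivanisvili (2026). They disprove the heat smoothing conjecture for $1<p<2$ by iterating a constant-factor gain that exists only below $L_2$. We also iterate such a gain. Our construction must in addition keep the functions Boolean, fix their product exactly, and save a power of $n$.

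## 2 Single-concept case

Throughout, $\|\mathbf x_t\|\le1$, $y_t\in\{\pm1\}$, and $M_T$ is the number of mistakes in $T$ rounds. We use the following variant of the Perceptron.

> **MarginPerceptron**$(\eta)$. Set $\mathbf w_1=\mathbf 0$. For $t=1,\dots,T$:
> 1. Receive $\mathbf x_t$ and predict $\operatorname{sgn}(\mathbf w_t\cdot\mathbf x_t-\xi_t)$, with $\xi_t$ uniform in $[-1,1]$.
> 2. Receive $y_t$. If $y_t\mathbf w_t\cdot\mathbf x_t<1$, set $\mathbf w_{t+1}=\mathbf w_t+\eta y_t\mathbf x_t$. Otherwise set $\mathbf w_{t+1}=\mathbf w_t$.

All our mistake bounds follow from one lemma. It combines on-line gradient descent (Zinkevich, 2003) with the random threshold of Kalai et al. (2008).

**Lemma 1.** *Let $\eta=\Lambda/\sqrt T$. For every $\mathbf w$ with $\|\mathbf w\|\le\Lambda$,*
$$\mathrm E[M_T]\le\frac12\sum_{t=1}^T(1-y_t\mathbf w\cdot\mathbf x_t)_++\frac{\Lambda\sqrt T}2 .$$

*Proof.* Let $I$ be the set of update rounds. The probability of a mistake is zero outside $I$, and at most $\frac12(1-y_t\mathbf w_t\cdot\mathbf x_t)$ on $I$. For $t\in I$,
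$$\|\mathbf w_{t+1}-\mathbf w\|^2\le\|\mathbf w_t-\mathbf w\|^2-2\eta y_t(\mathbf w-\mathbf w_t)\cdot\mathbf x_t+\eta^2 .$$
Summing gives $\sum_{t\in I}y_t(\mathbf w-\mathbf w_t)\cdot\mathbf x_t\le\Lambda\sqrt T$, which proves the bound. ∎

Let $a_t\in\{\pm1\}^k$ be the values of $k$ concepts at round $t$. These values are never shown to the learner. For a scale $\rho\in(0,1]$ and vectors $\mathbf u_1,\dots,\mathbf u_k$ of norm at most one, define
$$e_{t,i}=\frac{\mathbf u_i\cdot\mathbf x_t}{\rho}-a_{t,i},\qquad \delta_p=\max_i\Big(\frac1T\sum_{t=1}^T|e_{t,i}|^p\Big)^{1/p}.$$
The benchmark is $M_T^*=|\{t:y_t\ne g(a_t)\}|$.

**Theorem 1.** *For $k=1$ and $g(a)=a$, the algorithm achieves*
$$\mathrm E[M_T]\le M_T^*+\frac{\delta_1T}2+\frac{\sqrt T}{2\rho}.$$

*Proof.* Apply Lemma 1 to $\mathbf w=\mathbf u_1/\rho$, and use $(1-y_t\mathbf w\cdot\mathbf x_t)_+\le(1-y_ta_{t,1})+|e_{t,1}|$. ∎

## 3 Combined concepts

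### 3.1 $L_1$-norm mistake bounds

**Theorem 2.** *If $R(g)<\infty$, the algorithm with the kernel $(1+\mathbf x\cdot\mathbf x')/2$ achieves*
$$\mathrm E[M_T]\le R(g)\Big(M_T^*+\delta_1T+\frac{\sqrt{2T}}\rho\Big).$$

*Proof.* Let $\ell(a)=\ell_0+\sum_i\ell_ia_i$ be as in Definition 1. Then $\sum_{i\ge0}|\ell_i|=\max_a|\ell(a)|\le2R(g)-1$. The score $\ell(a_t+e_t)$ is therefore given by a feature-space vector of norm at most $2\sqrt2R(g)/\rho$. Moreover,
$$\tfrac12\big(1-y_t\ell(a_t+e_t)\big)_+\le R(g)\,1_{y_t\ne g(a_t)}+\tfrac12\sum_{i\ge1}|\ell_i||e_{t,i}| .$$
Lemma 1 completes the proof. ∎

### 3.2 $L_2$-norm mistake bounds

For two concepts, control of the $L_2$-norm removes the factor $R(g)$. We state the bound for general $k$.

**Theorem 3.** *For every $g$, the algorithm with the kernel $((1+\mathbf x\cdot\mathbf x')/2)^k$ achieves*
$$\mathrm E[M_T]\le M_T^*+\frac{(1+\delta_k)^k-1}2\,T+\frac12\Big(\frac{\sqrt2}\rho\Big)^k\sqrt T .$$

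*Proof.* Extend $g$ multilinearly. By Parseval's identity, the score $g(a_t+e_t)$ is given by a feature-space vector of norm at most $(\sqrt2/\rho)^k$. At a vertex, all mixed partial derivatives of $g$ have magnitude at most one. Hence
$$|g(a_t+e_t)-g(a_t)|\le\prod_i(1+|e_{t,i}|)-1 .$$
By Hölder's inequality, the average of the right-hand side is at most $(1+\delta_k)^k-1$. Now apply Lemma 1. ∎

## 4 Factorization of parity

Fix $p\in[1,2)$. Norms are taken under the uniform distribution, and *Boolean* means $\{\pm1\}$-valued. We write $\chi$ for the product of all input bits. The least degree of a real polynomial $P$ with $\|f-P\|_p\le\epsilon$ is denoted by $\deg_{p,\epsilon}(f)$. Set
$$\gamma=\frac{2-p}{64},\qquad\theta=\frac12-\gamma,\qquad\lambda=\sqrt{\frac{1-\theta}\theta},\qquad \kappa_0=\frac{1-\theta}\lambda+\theta\lambda=2\sqrt{\theta(1-\theta)}<1 .$$

### 4.1 A constant-factor gain

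For $s\in\{\pm1\}^b$, let $|s|$ be the number of coordinates equal to $-1$. Define
$$B(s)=\operatorname{Re}\mathrm i^{|s|}+\operatorname{Im}\mathrm i^{|s|},\qquad B'(s)=\operatorname{Re}\mathrm i^{|s|}-\operatorname{Im}\mathrm i^{|s|}.$$
Both functions are Boolean, and $BB'=\chi$. In $L_2$, each needs degree about $b/2$. In $L_p$, degree about $\theta b$ suffices.

**Lemma 2.** *There are $\tau\in(0,1-\lambda^{-2}]$ and $C$, depending only on $p$, with the following property. For every $b$, each of $B$ and $B'$ can be written as $\sum_{j=0}^bQ_j$, where $\deg Q_j\le j$ and $\|Q_j\|_p\le Ce^{\tau(\theta b-j)}$.*

*Proof.* For complex $\zeta$, let
$$G(\zeta)=\Big(\frac{1+\mathrm i}2\Big)^be^{\gamma b(1+\zeta^2)}\prod_{i=1}^b(1+\zeta s_i)=\sum_{j\ge0}G_j\zeta^j .$$
Then $G(-\mathrm i)=\mathrm i^{|s|}$, and $G_j$ has degree at most $\min(j,b)$ in $s$.

Let $|\zeta|=e^\tau\le\sqrt3$, $x=\operatorname{Re}\zeta$, $v=2x/(1+e^{2\tau})$ and $q=p/2$. Then $|1\pm\zeta|^2=(1+e^{2\tau})(1\pm v)$. Since $\binom qj<0$ for even $j\ge2$,
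$$\tfrac12\big((1+v)^q+(1-v)^q\big)\le1-\tfrac12q(1-q)v^2 .$$
Using $v^2\ge x^2/4$, we get
$$\|1+\zeta s_1\|_p\le\sqrt{1+e^{2\tau}}\,e^{-(2-p)v^2/8}\le\sqrt{1+e^{2\tau}}\,e^{-2\gamma x^2}.$$
Also $\operatorname{Re}(1+\zeta^2)=1-e^{2\tau}+2x^2$. The terms in $x^2$ cancel, so
$$\frac1b\log\|G(\zeta)\|_p\le\frac12\log\frac{1+e^{2\tau}}2+\gamma(1-e^{2\tau}).$$
The right-hand side vanishes at $\tau=0$, where its derivative is $\frac12-2\gamma<\theta$. It is therefore at most $\theta\tau$ for all small $\tau>0$. Fix such a $\tau\le 1-\lambda^{-2}$.

Cauchy's formula gives $\|G_j\|_p\le e^{\tau(\theta b-j)}$. For $j<b$, take $Q_j=(\operatorname{Re}\pm\operatorname{Im})\big((-\mathrm i)^jG_j\big)$. Collect the terms with $j\ge b$ in $Q_b$. The claim holds with $C=\sqrt2/(1-e^{-\tau})$. ∎

### 4.2 Amplification

We work on cubes $\Omega$ whose coordinates are either *input* bits or *auxiliary* bits. Degree and parity refer only to the input bits. The auxiliary bits will be fixed at the end.

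Let $\Omega^+=\Omega^b\times\{\pm1\}^b$, with points $(\omega_1,\dots,\omega_b,r)$, where the bits of $r$ are auxiliary. For $f,h\colon\Omega\to\mathbb R$ and $Q\colon\{\pm1\}^b\to\mathbb R$, define $f^\otimes=\prod_if(\omega_i)$ and
$$Q[f,h]=\sum_{A\subseteq[b]}\widehat Q(A)\prod_{i\in A}r_ih(\omega_i)\prod_{i\notin A}f(\omega_i).$$
For $A\subseteq J\subseteq[b]$, let $Q_{J,A}=\mathrm E_{s_J}\big[Q(s)\prod_{i\in A}s_i\big]$. This is a function of the coordinates outside $J$. Its norm and its degree are at most those of $Q$.

**Lemma 3.** *The following properties hold.*

1. *If $f,h,w$ are Boolean, then $Q[f,h]$ has the same distribution as $Q$, and*
$$Q[f,h]=r_1\cdots r_b\,(\chi Q)[h,f],\qquad w^\otimes Q[f,h]=Q[wf,wh].$$
2. *For all $f,h,E,E'$,*
$$Q[f+E,h+E']=\sum_{A\subseteq J\subseteq[b]}Q_{J,A}[f,h]\prod_{i\in A}r_iE'(\omega_i)\prod_{i\in J\setminus A}E(\omega_i),$$
*where $Q_{J,A}[f,h]$ is formed on the blocks outside $J$.*
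3. *If $f,h$ are Boolean and $\|P-f\|_p,\|P'-h\|_p\le\epsilon$, then*
$$\|Q[P,P']-Q[f,h]\|_p\le\|Q\|_p\big((1+2\epsilon)^b-1\big).$$
4. *If $\deg Q\le j$, $\deg f\le d$, $\deg h\le d'$ and $d\le d'$, then $\deg Q[f,h]\le bd+j(d'-d)$.*

*Proof.* For (1), put $s_i=r_if(\omega_i)h(\omega_i)$. Then $s$ is uniform and independent of $(\omega_i)_i$, and $Q[f,h]=f^\otimes Q(s)$. So $|Q[f,h]|$ is distributed as $|Q|$, which is the sense in which the first claim is meant and used. Both identities follow from the same formula.

Part (2) is obtained by expanding the products. For (3), apply (2) with $E=P-f$ and $E'=P'-h$. By (1) and the independence of the blocks, the term indexed by $(J,A)$ has norm at most $\|Q\|_p\epsilon^{|J|}$. Sum over $J\neq\emptyset$. Part (4) follows from the definition. ∎

The gain must be iterated with $b$ constant. A plain error bound would grow by a factor of order $b$ at every step, so we track the whole tail instead. Say that a Boolean function $f$ has *type* $d>0$ if there is a finite decomposition
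$$f=P+\sum_mE_m,\qquad\deg P\le d,\qquad\sum_m\|E_m\|_p\,e^{(\deg E_m)/d}\le\frac1b .$$
Let $\kappa=(1+\kappa_0)/2<1$.

**Lemma 4.** *The following holds for all sufficiently large $b$, depending only on $p$. If $f$ has type $d/\lambda$ and $h$ has type $\lambda d$, then $B[f,h]$ and $B'[f,h]$ have type $\kappa bd$.*

*Proof.* Write $f=P+\sum E_m$ and $h=P'+\sum E'_m$. Let
$$\beta=\frac{\tau}{(\lambda-\lambda^{-1})d}\le\frac1{\lambda d}.$$
Then $\sum\|E_m\|_pe^{\beta\deg E_m}\le1/b$, and the same holds for the $E'_m$.

Decompose $B$ or $B'$ by Lemma 2, and expand each $Q_j[f,h]$ around $(P,P')$ by Lemma 3(2). This gives a finite sum of terms $H$. Each term is a product of $(Q_j)_{J,A}[P,P']$ and one remainder for each block in $J$.

By Lemma 3(1) and 3(3), the first factor has norm at most $(1+2/b)^b\|Q_j\|_p\le e^2\|Q_j\|_p$. By Lemma 3(4), its degree is at most $bd/\lambda+j\tau/\beta$. The weighted sum over $J$, $A$ and the remainders contributes another factor of at most $(1+2/b)^b\le e^2$. Thus
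$$\sum_H\|H\|_p\,e^{\beta\deg H}\le e^4\sum_{j=0}^bCe^{\tau(\theta b-j)}e^{\beta bd/\lambda+j\tau}=e^4C(b+1)\,e^{\beta\kappa_0bd}.$$

Let $D=\kappa bd$. The product $\beta d$ is a positive constant depending only on $p$, so $\beta D\ge1$ for large $b$. Collect the terms of degree at most $D$ into one polynomial. Every other term satisfies $(\deg H)/D\le1+\beta(\deg H-D)$. Therefore
$$\sum_{\deg H>D}\|H\|_p\,e^{(\deg H)/D}\le e^5C(b+1)\,e^{-(\kappa-\kappa_0)\beta d\,b},$$
which is at most $1/b$ for large $b$. ∎

**Theorem 4.** *For every $p\in[1,2)$ there are $\alpha>0$ and $C'$ with the following property. For every $n$, there are Boolean functions $S,S'$ on $\{\pm1\}^n$ such that $SS'=\chi$ and, for all $\epsilon\le1/e$,*
$$\deg_{p,\epsilon}(S),\ \deg_{p,\epsilon}(S')\le C'n^{1-\alpha}\log(1/\epsilon).$$

*Proof.* Fix $b\ge2$ as in Lemma 4. Let $\Omega_0$ consist of one input bit $z$, and let $\Omega_{l+1}=\Omega_l^+$. For $j\in\mathbb Z$, define Boolean functions on $\Omega_l$ by
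$$F_{0,j}=\begin{cases}1&j\le0,\\ z&j>0,\end{cases}\qquad F_{l+1,j}=B[F_{l,j-1},F_{l,j+1}].$$
We claim that $F_{l,j}$ has type $(\kappa b)^l\lambda^j$, and that $\chi F_{l,j}$ has type $(\kappa b)^l\lambda^{-j}$.

For $l=0$, both claims hold with no remainders. The first passes from $l$ to $l+1$ by Lemma 4. So does the second, because Lemma 3(1) gives
$$\chi F_{l+1,j}=r_1\cdots r_b\;B'[\chi F_{l,j+1},\chi F_{l,j-1}].$$

Hence $F_{L,0}$ and $\chi F_{L,0}$ both have type $d=(\kappa b)^L$. Fix the auxiliary bits at random, keeping the original weights $e^{(\deg E_m)/d}$. By Jensen's inequality, each of the two weighted sums of remainder norms has expectation at most $1/b$. For some choice, both sums are at most one. Discarding the remainders of degree above $d\log(1/\epsilon)$ then incurs error at most $\epsilon$.

Given $n$, choose $L$ with $b^L\le n<b^{L+1}$. Partition the $n$ bits into $b^L$ nonempty groups of size at most $b$, and use the parities of the groups as input bits. The theorem follows with $C'=b$ and $\alpha=\log(1/\kappa)/\log b$. ∎

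The theorem fails at $p=2$. Indeed, $\widehat{S'}(A)=\widehat S([n]\setminus A)$, so one factor has at least half of its Fourier weight on degrees $n/2$ and above.

### 4.3 Many factors

Theorem 4 suffices for two concepts. General $g$ requires the following extension. Write $S_A=\prod_{i\in A}S_i$.

**Lemma 5.** *For every $p\in[1,2)$ and $m\ge1$, there is $\alpha'>0$ with the following property. For all large $n$ and all $\epsilon\le1/e$, there are Boolean functions $S_1,\dots,S_m$ on $\{\pm1\}^n$ such that, for every nonempty $A\subseteq[m]$,*
$$\deg_{p,\epsilon}(S_A),\ \deg_{p,\epsilon}(\chi S_A)=O\big(n^{1-\alpha'}\log(n/\epsilon)\big).$$

*Proof.* Let $L=\sum_{i=1}^m(2^i-1)$. This time take $b=\lfloor n^{1/L}\rfloor$, and put $\epsilon_l=(9b)^{l-L}\epsilon/2^{m+1}$. Let $S,S'$ be the factors of Theorem 4 on $b$ bits. Both have $\epsilon_0$-approximations of degree at most $\Delta=O(b^{1-\alpha}\log(n/\epsilon))$.

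Call a Boolean function on $\Omega_l$ *good* if it is within $\epsilon_l$ of a polynomial of degree at most $l\Delta b^{l-1}$. We first show that if $l<L$, $f$ is good and $h$ is any Boolean function, then $S[f,h]$, $S[h,f]$ and $f^\otimes$ are good.

Let $Q$ approximate $S$ and let $P$ approximate $f$. By Lemma 3, $Q[P,h]$ has degree at most $(l+1)\Delta b^l$. Since $2b\epsilon_l\le1$, its distance from $S[f,h]$ is at most
$$\epsilon_0+2\big((1+2\epsilon_l)^b-1\big)\le9b\epsilon_l=\epsilon_{l+1}.$$
The same argument applies to $S[h,f]=r_1\cdots r_b\,S'[f,h]$. With $Q=1$, it applies to $f^\otimes$.

We now build $S_1,\dots,S_m$ in order. Each time we move up a level, we replace every function $w$ already built by $w^\otimes$. This preserves products, parity and goodness.

At stage $i$, list the functions $S_A$ and $\chi S_A$ for $A\subseteq[i-1]$, including $A=\emptyset$, as $w_1,\dots,w_{2^i}$. Start from $F=w_1$, so that $w_1F=1$ is good. For $j=2,\dots,2^i$, move up one level and replace $F$ by $S[F,w_j]$. We have
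$$w_{j'}^\otimes\,S[F,w_j]=S[w_{j'}F,\,w_{j'}w_j].$$
If $j'<j$, the first argument is good. If $j'=j$, the second argument equals $1$. So at the end of the stage every $w_jF$ is good, and we set $S_i=F$.

After $L$ levels, all the required functions are good. Their errors sum to at most $\epsilon$, and by Jensen's inequality this remains true for some choice of the auxiliary bits. For large $n$ we have $b^L\le n\le2b^L$. Use parities of groups of one or two bits as input bits. The lemma follows with $\alpha'=\alpha/L$. ∎

## 5 Lower bounds

In learning parity with noise (LPN), a secret $\sigma\in\{0,1\}^n$ is drawn uniformly. A sample consists of a uniform $z\in\{\pm1\}^n$ and the label $\prod_{i:\sigma_i=1}z_i$, flipped with probability $\nu$. The algorithm of Blum et al. (2003) solves this problem in time $2^{O(n/\log n)}$.

**Assumption (LPN).** For all constants $\nu\in(0,1/2)$ and $\beta<1$, no algorithm with running time $2^{O(n^\beta)}$ distinguishes such samples from uniformly labeled ones with constant advantage for all large $n$.

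### 5.1 The hard instances

For $v=(v_{i,0},v_{i,1})_{i\le n}\in\{\pm1\}^{2n}$ and $\sigma\in\{0,1\}^n$, write $v_\sigma=(v_{i,\sigma_i})_{i\le n}$.

**Lemma 6.** *Fix $p\in[1,2)$, $g$ and $\epsilon>0$. There is $c>0$ such that the following holds for all large $N$, with*
$$n=\lfloor(\log N)^{1+2c}\rfloor,\qquad\delta=\exp(-(\log N)^c).$$
*There are Boolean functions $f_1,\dots,f_k$ on $\{\pm1\}^n$, and a map $\Phi$ from $\{\pm1\}^{2n}$ to the unit ball of $\mathbb R^N$ computable in time $\mathrm{poly}(N)$, such that:*

1. $\Pr[g(f_1,\dots,f_k)\ne\chi]\le\frac1{2R(g)}+\epsilon$.
2. *For all $\sigma$ and $i$, some $\mathbf u$ with $\|\mathbf u\|\le1$ satisfies $\|f_i(v_\sigma)-N\mathbf u\cdot\Phi(v)\|_p\le\delta^2$.*

*Proof.* Consider the distributions of $(a,y)\in\{\pm1\}^k\times\{\pm1\}$ with $\mathrm E[y]=0$ and $\mathrm E[ya]=0$. Let $\pi$ minimize $\Pr[y\ne g(a)]$ among them, and let $V$ be the minimum. By linear programming duality,
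$$V=\max_{\ell\text{ affine}}\ \min_{a,y}\big(1_{y\ne g(a)}+y\,\ell(a)\big).$$
An optimal $\ell$ satisfies $V\le g\ell\le1-V$. If $V>0$, dividing by $V$ gives $R(g)\le1/(2V)$. So $V\le1/(2R(g))$ in all cases.

Let $\epsilon'=\epsilon/(2k+2)$. For a large constant $m$, choose $h\colon\{\pm1\}\times\{\pm1\}^m\to\{\pm1\}^k$ such that, for uniform $s$, the law of $h(y,s)$ is within total variation $\epsilon'$ of $\pi(\cdot\mid y)$. The two conditional laws of $\pi$ have equal means. After changing each $h_i(1,\cdot)$ on at most a $2\epsilon'$ fraction of the points, we therefore have, for uniform $(y,s)$,
$$\mathrm E[y\,h_i(y,s)]=0\ \text{ for all }i,\qquad\Pr[g(h(y,s))\ne y]\le V+\epsilon/2 .$$

Apply Lemma 5 with error $\delta^2/2^{m+1}$. We may assume that $\alpha'<1$ is rational, and we set $c=\alpha'/4$. The resulting degree is at most
$$D=O\big(n^{1-4c}(\log N)^c\big)=O\big((\log N)^{1-c}\big)<n .$$
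Define $f_i=h_i(\chi,S_1,\dots,S_m)$.

The Fourier coefficient of $h_i$ at $y$ is zero. Hence $f_i$ is a linear combination of $1$ and of the functions $S_A$ and $\chi S_A$ with $A\ne\emptyset$, with coefficients in $[-1,1]$. It follows that $\|f_i-P_i\|_p\le\delta^2$ for some polynomial $P_i$ of degree at most $D$.

Parity is orthogonal to all polynomials of degree at most $D$. So $|\mathrm E[\chi S_A]|\le\delta^2$ and $|\mathrm E[S_A]|=|\mathrm E[\chi\cdot\chi S_A]|\le\delta^2$ for nonempty $A$. The law of $(\chi,S_1,\dots,S_m)$ thus tends to the uniform law, which proves (1).

Let $N_0\le(2n+1)^D=N^{o(1)}$ be the number of monomials in $v$ of degree at most $D$. Let $\Phi(v)$ list these monomials, divided by $N_0$ and padded with zeros. Let $\mathbf u$ be the coefficient vector of $P_i(v_\sigma)$, multiplied by $N_0/N$. Each coefficient has magnitude at most $\|P_i\|_1\le2$. Therefore $\|\mathbf u\|\le2N_0^{3/2}/N\le1$, which proves (2). ∎

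### 5.2 Optimality of the $L_1$-norm bound

**Theorem 5.** *Assume LPN. Let $p\in[1,2)$ and $0<R<R(g)$. There are $c,\epsilon>0$ such that no on-line algorithm does the following for all large $N$. Given $N$, it chooses a horizon $T$, runs in total time $\exp((\log N)^{1+c})$, and guarantees*
$$\mathrm E[M_T]\le R\,M_T^*+\epsilon T$$
*on all sequences in $\mathbb R^N$ with $\rho=1/N$ and $\delta_p\le\exp(-(\log N)^c)$.*

*Proof.* Choose $\epsilon>0$ such that
$$R\Big(\frac1{2R(g)}+2\epsilon\Big)+\epsilon\le\frac12-2\epsilon, \tag{1}$$
and apply Lemma 6. Every large $n$ arises from some $N$.

Take LPN samples $(z,y')$ with $\nu=\epsilon$. For each sample, draw uniform signs $v_{i,0}$ and set
$$v_{i,1}=v_{i,0}z_i,\qquad y=y'\prod_iv_{i,0}.$$
Then $v$ is uniform, and $y$ is $\chi(v_\sigma)$ flipped with probability $\epsilon$. Give the examples $(\Phi(v_t),y_t)$ to the algorithm.

Let $a_{t,i}=f_i((v_t)_\sigma)$, and use the vectors of Lemma 6(2). By Markov's inequality, $\delta_p\le\delta$ except with probability at most $k\delta$. By Lemma 6(1), $\mathrm E[M_T^*]/T\le\frac1{2R(g)}+2\epsilon$. Inequality (1) then gives
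$$\mathrm E[M_T]/T\le\tfrac12-2\epsilon+k\delta\le\tfrac12-\epsilon .$$

If the labels are uniform instead, then $\mathrm E[M_T]/T=1/2$. Checking the prediction at a random round therefore distinguishes the two cases with advantage $\epsilon$. The running time is $\exp(O(n^{(1+c)/(1+2c)}))$, contradicting the assumption. ∎

### 5.3 Discussion

Theorem 5 rules out any improvement of the factor $R(g)$ in front of $M_T^*$ in Theorem 2. This remains so if $\delta_1$ is replaced by $\delta_p$ with $p<2$, and the last term by $\mathrm{poly}(N,1/\rho)\,T^{1-\Omega(1)}$. For two concepts, Theorems 1–3 and 5 give the optimal ratio for every $p\ge1$.

| Benchmark | $1\le p<2$ | $p\ge2$ |
|---|---|---|
| One concept | $1$ | $1$ |
| Intersection or union of two | $2$ | $1$ |
| XOR of two | $\infty$ | $1$ |

For $k\ge3$, we do not settle the range $2\le p<k$. We have not optimized the exponents $\alpha$ and $c$, which are small.

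## 6 Generalization Bounds

We now consider i.i.d. examples with a fixed marginal distribution and arbitrary labels. For a class $\mathcal C$, let $g(\mathcal C)=\{g(f_1,\dots,f_k):f_i\in\mathcal C\}$. An *$(R,\epsilon)$-learner* for a class returns a hypothesis of any form with expected error at most $R\cdot\mathrm{opt}+\epsilon$, where $\mathrm{opt}$ is the least error in the class. Its running time includes the time to evaluate the hypothesis. Repetition and validation make this guarantee hold with high probability, after a constant-factor change in $\epsilon$.

The first part of the next theorem is agnostic boosting (Kalai and Kanade, 2009; Feldman, 2010). The second part shows that it is optimal.

**Theorem 6.** *Fix $g$.*

1. *Suppose that $R(g)<\infty$, and that $\mathcal C$ has a polynomial-time $(1,\epsilon)$-learner for every fixed $\epsilon>0$. Then, under the same marginal, $g(\mathcal C)$ has a polynomial-time $(R(g),\epsilon)$-learner for every fixed $\epsilon>0$.*
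2. *For every $0<R<R(g)$, there are $c,\epsilon>0$ and classes $\mathcal C_N$ on $\{\pm1\}^N$ with the following properties under the uniform marginal.*
   - *The class $\mathcal C_N$ has a $(1,\exp(-(\log N)^c))$-learner with running time $\mathrm{poly}(N)$.*
   - *Assuming LPN, $g(\mathcal C_N)$ has no $(R,\epsilon)$-learner with running time $K=\exp((\log N)^{1+c})$.*
   - *Unconditionally, $g(\mathcal C_N)$ has no $(R,\epsilon)$-learner that makes at most $K$ statistical queries of tolerance $1/K$.*

*Proof.* (1) We may add negations and constants to $\mathcal C$. Maintain a real function $H$, initially zero, and let $\mu(x,y)=\min(1,e^{-yH(x)})$. Keep each label with probability $\mu$, and otherwise replace it by a uniform sign. This does not change the marginal. The learner therefore finds $h$ whose correlation $\mathrm E[\mu yh]$ is within $\epsilon$ of the best in $\mathcal C$.

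Estimate the correlations of $h$ and of $-\operatorname{sgn}H$ to within $\epsilon/2$. If one estimate is at least $3\epsilon/2$, add $\epsilon$ times that function to $H$ and repeat. Let $\phi(x)=1-x$ for $x\le0$ and $\phi(x)=e^{-x}$ for $x>0$. Since $\phi'$ is $1$-Lipschitz, each step lowers $\mathrm E[\phi(yH)]$ by at least $\epsilon^2/2$. So the process stops within $2/\epsilon^2$ steps.

At that point, $\mathrm E[\mu yf]\le3\epsilon$ for all $f\in\mathcal C$, and $\mathrm E[\mu y\operatorname{sgn}H]\ge-2\epsilon$. Also $\mu=1$ wherever $\operatorname{sgn}H\ne y$. Let $F=\ell(f_1,\dots,f_k)$, with $\ell$ as in Definition 1. Then
$$2\Pr[\operatorname{sgn}H\ne y]-2\epsilon\le\mathrm E[\mu]\le\mathrm E[(1-yF)_+]+\mathrm E[\mu yF]\le2R(g)\Pr[y\ne g(f_1,\dots,f_k)]+6R(g)\epsilon .$$
Rescaling $\epsilon$ proves the claim.

(2) Choose $\epsilon$ satisfying inequality (1) of Section 5.2, and apply Lemma 6. Let $v$ denote the first $2n$ coordinates, and let
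$$\mathcal C_N=\{v\mapsto f_i(v_\sigma):i\le k,\ \sigma\in\{0,1\}^n\}.$$

To learn $\mathcal C_N$, run MarginPerceptron on $\Phi(v)$ for $T=N^3$ rounds, and return the classifier of a random round. By Theorem 1 and Lemma 6(2), its expected error is at most $\mathrm{opt}+\delta^2/2+1/(2\sqrt N)\le\mathrm{opt}+\delta$.

For the first lower bound, use the samples $(v,y)$ from the proof of Theorem 5, padded with uniform bits. For $g(\mathcal C_N)$ we have $\mathrm{opt}\le\frac1{2R(g)}+2\epsilon$. An $(R,\epsilon)$-learner thus has expected error at most $\frac12-2\epsilon$. Testing its hypothesis on a fresh sample contradicts LPN as before.

For the second lower bound we use the argument of Blum et al. (1994). Let $y=\chi(v_\sigma)$ with $\sigma$ uniform. Write a query with values in $[-1,1]$ as $q_0(x)+yq_1(x)$, and answer it by $\mathrm E[q_0]$. The $2^n$ targets are orthonormal. By Bessel's inequality, this answer is invalid for at most $K^2$ of them. Likewise, the final hypothesis has correlation above $1/K$ with at most $K^2$ targets. Since $(K+1)K^2=o(2^n)$, the expected error is at least $\frac12-o(1)$ for some $\sigma$. This exceeds $\frac12-2\epsilon$. ∎

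Taking $g$ to be the intersection of two concepts gives the following.

**Corollary 1.** *Assume LPN. Under the uniform distribution, there is a class that is agnostically learnable in polynomial time to every fixed accuracy, but whose pairwise intersections are not. The same holds unconditionally for statistical query learning.*

The learner for $\mathcal C_N$ is polynomial for all accuracies down to $\exp(-(\log N)^c)$. We do not know whether closure also fails for classes learnable in time $\mathrm{poly}(N,1/\epsilon)$ for all $\epsilon$. The quasi-polynomial form of our bounds is consistent with Klivans et al. (2026), who show that polynomial bounds on $L_1$-approximate degree imply polynomial bounds on $L_2$-approximate degree under the uniform distribution.

## References

S. Ben-David, D. Loker, N. Srebro and K. Sridharan. Minimizing the misclassification error rate using a surrogate convex loss. *ICML*, 2012.

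A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*, 1994.

A. Blum, A. Kalai and H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. *J. ACM*, 2003.

D. Dachman-Soled, V. Feldman, L.-Y. Tan, A. Wan and K. Wimmer. Approximate resilience, monotonicity, and the complexity of agnostic learning. *SODA*, 2015.

A. Daniely. Complexity theoretic limitations on learning halfspaces. *STOC*, 2016.

V. Feldman. Distribution-specific agnostic boosting. *ICS*, 2010.

S. Heilman and P. Ivanisvili. A counterexample to Mendel–Naor heat smoothing for $1<p<2$. arXiv:2612.36345, 2026.

A. Kalai and V. Kanade. Potential-based agnostic boosting. *NIPS*, 2009.

A. Kalai, A. Klivans, Y. Mansour and R. Servedio. Agnostically learning halfspaces. *SIAM J. Comput.*, 2008.

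A. Klivans, R. O'Donnell and R. Servedio. Learning intersections and thresholds of halfspaces. *J. Comput. Syst. Sci.*, 2004.

A. Klivans, K. Stavropoulos, S. Tikhonov and A. Vasilyan. Efficient robust learning at the information-theoretic limit. arXiv:2609.17655, 2026.

M. Mohri and A. Rostamizadeh. Perceptron mistake bounds. arXiv, 2013.

S. Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. *COLT*, 2023.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.
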